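\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark*}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tod}{\stackrel{\mathcal L}{\to}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Converse Asymptotics for Convex M-Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine what follows from the fact that a convex M-estimator in $\R^d$ has a limit distribution. The remainder in the linearization of the loss satisfies a domination condition, but the score need only have a finite mean, and no expansion of the risk is assumed. First, a nonsingular normal limit forces L\'evy's condition on the score and an asymptotically quadratic risk, and the two are linked by the sandwich formula. If no direction is negligible, these conditions are also sufficient. Second, if no direction is negligible, every limit law whose density is locally bounded away from zero and infinity off the origin is the law of the minimizer of $H(h)-\ip{Z}{h}$, with $H$ convex and homogeneous and $Z$ strictly stable. We also obtain the domains of attraction, and show that the limit law determines the exponent of the rate. The proofs use optimal transport. Expectile and quantile regression serve as examples.
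\end{abstract}

\section{Introduction}

Estimation by minimizing a convex empirical loss was put on a general footing by Huber (1964). Besides least squares, it includes the regression quantiles of Koenker and Bassett (1978) and the regression expectiles of Newey and Powell (1987). For its asymptotic theory see Haberman (1989), Niemiro (1992), Hjort and Pollard (1993) and Brunel (2025).

Let $Y,Y_1,Y_2,\ldots$ be i.i.d.\ in a measurable space, and let the real-valued loss $\rho(\theta,y)$ be convex in $\theta\in\R^d$ and measurable in $y$. We place the true parameter at the origin. The estimator, the risk and the score are
\begin{equation}\label{eq:def}
\hat\theta_n\in\argmin_{\theta\in\R^d}\sum_{i=1}^n\rho(\theta,Y_i),\qquad
\Lambda(\theta)=E\big[\rho(\theta,Y)-\rho(0,Y)\big],\qquad X=-\nabla\rho(0,Y).
\end{equation}
The standard central limit theorem for $\hat\theta_n$ rests on two hypotheses: the score has finite variance, and the risk has a positive definite second derivative at the origin.

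Holzmann and Klar (2016) showed that the sample expectile can violate either hypothesis, and that each violation is visible in the limit. An atom at the expectile gives the risk different curvatures on the two sides, and the limit is a normal law with different scales on the two half-lines. A regularly varying heavy tail gives a stable limit. Further non-normal limits appear in Davis, Knight and Liu (1992), Knight (1998) and Arcones (2000). Such results start from conditions under which both the sum of the scores and the rescaled risk converge. They leave open whether these conditions are needed, and whether other mechanisms can produce other limits.

Here we start from convergence of the estimator. The difficulty is that the estimator reflects only a combination of score and risk, so an irregular risk might undo an irregular score. For a single sample size nothing prevents this, since the gradient of a suitable convex function turns any absolutely continuous law into a normal one (Brenier, 1991; McCann, 1995). We show that this freedom disappears when the same loss is used for all sample sizes.

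In Section \ref{sec:id} we prove that the rescaled risks are relatively compact, and that the gradients of their limits map the limit law to infinitely divisible laws. Section \ref{sec:normal} gives necessary and sufficient conditions for asymptotic normality, which extend the L\'evy--Feller--Khintchine theorem from the mean to convex M-estimators. In Section \ref{sec:stable} we classify all limit laws with a regular density. They arise from the two mechanisms seen for expectiles, a homogeneous risk and a stable score. Section \ref{sec:ex} contains examples, and Section \ref{sec:proofs} the proofs.

The closest earlier converse results known to us concern a real parameter in the Gaussian regime. Smirnov (1952) found the four types of limit laws of sample quantiles, and Ferger (2025) extended this classification, with domains of attraction, to minimizers of convex U-processes. On the line, the event $\{\hat\theta_n\le t\}$ is decided by the sign of the empirical score at $t$. There is no such description for $d\ge2$, and we use uniqueness and regularity of monotone transport maps in its place. A related result in transport theory is due to de Valk and Segers (2018), who obtain homogeneous tail limits of transport plans between regularly varying measures. In our problem regular variation has to be proved.

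\section{Limit laws of convex M-estimators}

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean, $\ell^1$ and maximum norms. A law is \emph{full} if it is not concentrated on a hyperplane. We assume throughout:
\begin{itemize}
\item[(A1)] The expectation $\Lambda(\theta)$ exists and lies in $(0,\infty)$ for all small $\theta\ne0$.
\item[(A2)] $\rho(\cdot,Y)$ is a.s.\ differentiable at $0$, and $P(X\neq0)>0$.
\end{itemize}
By convexity, $E|X|<\infty$ and $EX=0$. Hence the remainder
\[
B(\theta,Y)=\rho(\theta,Y)-\rho(0,Y)+\ip{X}{\theta}\ \ge0
\]
has mean $\Lambda(\theta)$. For small $r>0$ put
\begin{equation}\label{eq:m}
m(r)=\max_{\|\theta\|\le r}\Lambda(\theta),\qquad \ell(r)=\frac{m(r)}r,\qquad \Lambda_r(h)=\frac{\Lambda(rh)}{m(r)} .
\end{equation}
The maximum is attained at one of the vertices $\pm re_j$, and $\ell$ is continuous and nondecreasing. Our last standing assumption is:
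\begin{itemize}
\item[(A3)] For small $\theta$, $B(\theta,Y)\le m(\|\theta\|)K_1(Y)+\|\theta\|K_2(Y)$, where $K_1,K_2\ge0$, $EK_1(Y)<\infty$ and $EK_2(Y)^2<\infty$.
\end{itemize}
This holds under the usual condition of square integrable subgradients near $0$. It also holds if the gradient of the loss has an integrable Lipschitz constant and $m(r)\ge cr^2$. It places no restriction on the law of the score or on the shape of the risk, since it is satisfied by every loss $\Lambda(\theta)-\ip{y}{\theta}$.

A minimizer in (\ref{eq:def}) exists with probability tending to one. We let $\hat\theta_n$ be any measurable choice. It is consistent by convexity, so norming constants $a_n>0$ will always tend to zero. We write $X_i$ for the score of $Y_i$ and $\bar X_n=n^{-1}\sum_{i\le n}X_i$, and set
\[
\Gamma(x)=E\big[XX'1_{\{|X|\le x\}}\big],\qquad U(x)=E\big[|X|^21_{\{|X|\le x\}}\big].
\]
The problem is called \emph{balanced} if
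\begin{equation}\label{eq:bal}
\liminf_{x\to\infty}\frac{\lambda_{\min}(\Gamma(x))}{U(x)}>0
\qquad\text{or}\qquad
\liminf_{r\to0}\ \min_{\|h\|=1}\Lambda_r(h)>0 .
\end{equation}
Thus no direction is negligible, either for the score or for the risk. A finite nonsingular covariance matrix of $X$ suffices, and so does $\Lambda(\theta)\asymp|\theta|^2$.

\subsection{Rescaled risks and infinite divisibility}\label{sec:id}

Let $\cH$ be the set of finite convex functions on $\R^d$ which are locally uniform limits of $\Lambda_r$ along a sequence $r\to0$. For $H\in\cH$ define $m_H$, $\ell_H$ and $H_a$ as in (\ref{eq:m}), so that $\nabla H(ah)=\ell_H(a)\nabla H_a(h)$. If $\mu$ is infinitely divisible and $(Z_s)$ is the L\'evy process with $Z_1\sim\mu$, let $A_s\mu$ be the law of the average $Z_s/s$.

\begin{prop}\label{prop:id}
Suppose that $\hat\theta_n/a_n\tod\Theta$, where $\Theta$ has an a.e.\ positive density.\\
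(i) For small $r$, $m(2r)\le Cm(r)$. Hence every sequence $\Lambda_{r_k}$ with $r_k\to0$ has a convergent subsequence, and $\cH$ is compact and invariant under $H\mapsto H_a$.\\
(ii) For $H\in\cH$ and $a>0$, the law $\mu_H^a$ of $\nabla H(a\Theta)$ is a nondegenerate limit of normed sums of the scores along a subsequence, and so is infinitely divisible.\\
(iii) For $H\in\cH$ and $s,a>0$ there is a unique $\varphi_s(a)>0$ such that
\begin{equation}\label{eq:flow}
A_s\,\mu_H^a=\mu_H^{\varphi_s(a)} .
\end{equation}
The function $\varphi_s(a)$ is continuous, strictly increasing in $a$ and nonincreasing in $s$. For fixed $s$, the ratio $\varphi_s(a)/a$ is bounded away from $0$ and $\infty$.\\
(iv) Along any subsequence with $\Lambda_{a_n}\to H$ we have $\bar X_n/\ell(a_n)\tod\mu_H^1$, and $a_{n'}/a_n\to\varphi_s(1)$ whenever $n'/n\to s\in(0,\infty)$.
\end{prop}

Equation (\ref{eq:flow}) says that, after the nonlinear change of variable $\nabla H$, averaging acts as a change of scale. The next two theorems are obtained by solving it.

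\subsection{Necessary and sufficient conditions for asymptotic normality}\label{sec:normal}

\begin{theorem}\label{thm:normal}
Let $\Sigma$ be positive definite. If $\hat\theta_n/a_n\tod N(0,\Sigma)$, then $(a_n)$ is regularly varying with index $-1/2$, and the following hold.
\begin{itemize}
\item[(N1)] $U$ is slowly varying at infinity.
\item[(N2)] Let $b_n\to\infty$ satisfy $nU(b_n)/b_n^2\to1$, and let $Q_n$ be the positive semidefinite solution of $Q_n\Sigma Q_n=\Gamma(b_n)/(na_n^2)$. Then, for every $h\in\R^d$,
\[
a_n^{-2}\Lambda(a_nh)=\tfrac12h'Q_nh+o(\operatorname{tr}Q_n).
\]
\end{itemize}
Conversely, in a balanced problem (N1) and (N2) imply $\hat\theta_n/a_n\tod N(0,\Sigma)$.
\end{theorem}

The equation for $Q_n$ is the sandwich formula, solved for the curvature. At the usual rate we obtain the necessity of the two standard hypotheses.

\begin{cor}\label{cor:rootn}
Let $X$ be full, and suppose that $E|X|^2<\infty$ or that $\Lambda(\theta)=O(|\theta|^2)$. Then $\sqrt n\,\hat\theta_n$ converges to a centred nonsingular normal law if and only if
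\[
E|X|^2<\infty\qquad\text{and}\qquad\Lambda(\theta)=\tfrac12\theta'Q\theta+o(|\theta|^2)\quad\text{for a positive definite }Q.
\]
\end{cor}
\begin{proof}
Suppose the limit is $N(0,\Sigma)$, so that (N2) holds with $Q_n\Sigma Q_n=\Gamma(b_n)$. If $\Lambda(\theta)=O(|\theta|^2)$, then $Q_n$ is bounded, and hence so is $U$. In either case $\Gamma(b_n)\to EXX'$, which is nonsingular, and $Q_n$ tends to a positive definite $Q$. The convergence in (N2) is locally uniform by convexity, which gives the expansion. For the converse apply Theorem \ref{thm:normal} with $\Sigma=Q^{-1}E[XX']Q^{-1}$.
\end{proof}

\subsection{General limit laws and stable distributions}\label{sec:stable}

Let $1<p<\infty$ and $1\le\alpha\le2$. We call $(H,Z)$ a \emph{$(p,\alpha)$-pair} if $H:\R^d\to\R$ is convex, positive off the origin and satisfies $H(ah)=a^pH(h)$ for $a>0$, and $Z$ is full and strictly $\alpha$-stable. Since $Z$ has a density, the minimizer
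\[
\argmin_{h\in\R^d}\big\{H(h)-\ip{Z}{h}\big\}=\nabla H^*(Z)
\]
is a.s.\ unique; here $H^*$ is the convex conjugate. Denote its law by $G(H,Z)$. A density is \emph{regular} if it is bounded away from $0$ and $\infty$ on compact subsets of $\R^d\setminus\{0\}$.

\begin{theorem}\label{thm:main}
Let the problem be balanced, and suppose that $\hat\theta_n/a_n\tod G$, where $G$ has a regular density. Then there are $p\in(1,\infty)$ and $\alpha\in[1,2]$, determined by $G$, such that the following hold.\\
(i) Every subsequence has a further subsequence along which
\begin{equation}\label{eq:pair}
\Lambda_{a_n}\to H\qquad\text{and}\qquad \bar X_n/\ell(a_n)\tod Z
\end{equation}
for a $(p,\alpha)$-pair with $G=G(H,Z)$.\\
(ii) The function $m$ is regularly varying at $0$ with index $p$. If $\alpha<2$, then $P(|X|>x)$ is regularly varying with index $-\alpha$, and if $\alpha=2$, then $U$ is slowly varying. The sequence $(a_n)$ is regularly varying with index
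\[
-\frac{1-1/\alpha}{p-1}.
\]
Conversely, (i) implies $\hat\theta_n/a_n\tod G$, and every law $G(H,Z)$ is the limit law in some balanced problem.
\end{theorem}

\begin{remark*}
\begin{enumerate}
\item Part (i) is stated with subsequences because $G$ need not determine the pair. For instance, $N(0,\Sigma)$ arises from $H(h)=h'Qh/2$ and $Z\sim N(0,Q\Sigma Q)$ for every positive definite $Q$.
\item The local bounds on the density enter only in Step 3 of the proof. An a.e.\ positive density is enough if $G$ has moments of all orders, if $E|X|^2<\infty$, or if $\Lambda$ is strongly convex with Lipschitz gradient near $0$. We do not know whether it is always enough.
\item Limit laws with atoms or restricted support, such as Smirnov's two-point law, are not covered. Neither are centring constants other than the true parameter.
\end{enumerate}
\end{remark*}

\section{Some Examples}\label{sec:ex}

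\subsection{Illustration by expectile and quantile regression}

Let $W$ be a vector of covariates with $EWW'$ finite and nonsingular, and let $\varepsilon$ be the residual at the true coefficient. Put $\omega(t)=\tau1_{\{t\ge0\}}+(1-\tau)1_{\{t<0\}}$ for $\tau\in(0,1)$, and consider
\[
\rho(\theta,Y)=q^{-1}\,\omega(\varepsilon-W'\theta)\,|\varepsilon-W'\theta|^q,\qquad 1\le q\le2 .
\]
The linear model need not be correctly specified.

For expectile regression, $q=2$, suppose that $X=\omega(\varepsilon)\varepsilon W$ is integrable and full. The remainder $B(\theta,Y)$ lies between two positive multiples of $(W'\theta)^2$, so (A1)--(A3) hold and the problem is balanced. By dominated convergence, $r^{-2}\Lambda(rh)$ tends to
\[
\tfrac12E\big[\omega(\varepsilon)(W'h)^21_{\{\varepsilon\ne0\}}\big]+\tfrac14E\big[(W'h)^21_{\{\varepsilon=0\}}\big]
+\tfrac{1-2\tau}4E\big[W'h\,|W'h|\,1_{\{\varepsilon=0\}}\big].
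\]
By Corollary \ref{cor:rootn}, $\sqrt n\,\hat\theta_n$ has a centred nonsingular normal limit exactly when $E\varepsilon^2|W|^2<\infty$ and the last term vanishes for all $h$. With an intercept, the second condition means that $\tau=1/2$ or $P(\varepsilon=0)=0$. For $W=1$, the normal, two-scale normal and stable limits of Holzmann and Klar (2016) are laws $G(H,Z)$ with $p=2$.

For $q<2$ the rescaled risk need not converge, since it depends on the fine structure of the residual distribution near zero. For quantile regression, $q=1$, assume (A1) and $P(\varepsilon=0)=0$. Corollary \ref{cor:rootn} then shows that a positive definite quadratic expansion of the expected check loss is necessary for such a normal limit. For $1<q<2$, assumption (A3) holds if $E|W|^{2q}<\infty$. In this case a heavy-tailed score and an irregular risk can occur together.

\subsection{Illustration of the role of the norming}

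An infinite variance can be offset by an infinite curvature. Let $d=1$ and $\rho(\theta,y)=\Lambda(\theta)-y\theta$, where $\Lambda'(\theta)=\theta\sqrt{2\log(1/|\theta|)}$ near $0$. Let $Y$ be symmetric with $P(|Y|>x)=x^{-2}$ for $x\ge1$. Then (N1) and (N2) hold with $a_n=n^{-1/2}$, $\Sigma=1$ and $Q_n\sim\sqrt{\log n}$. Thus $\sqrt n\,\hat\theta_n\tod N(0,1)$, and the alternative assumed in Corollary \ref{cor:rootn} cannot be omitted.

If the coordinates are normed at different rates, the limit can contain randomness that is absent from the limit of the score. Let $Y\sim N(0,I_2)$ and $\rho(\theta,y)=\Lambda(\theta)-\ip y\theta$ with
\[
\Lambda^*(x)=x_1^2/2+|x|^6+x_2\,x_1^4\,\psi(1/x_1),
\]
where $\psi$ is smooth and $1$-periodic with small $C^2$ norm. The Hessian of the first two terms is at least $\operatorname{diag}(1+6|x|^4,6|x|^4)$, which dominates that of the third, so $\Lambda^*$ is strictly convex. Now $\hat\theta_n=\nabla\Lambda^*(\bar Y_n)$, and
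\[
\big(\sqrt n\,\hat\theta_{n,1},\ n^2\hat\theta_{n,2}\big)\tod\big(N,\ N^4\psi(\xi)\big),
\]
with $N$ standard normal and $\xi$ independent and uniform on $[0,1]$. For this reason we work with scalar norming.

\section{Proofs}\label{sec:proofs}

We write $T_\#M$ for the image of a measure $M$ under $T$, and $D_aM$ for its image under multiplication by $a>0$. Let $\mathbf M$ be the metrizable space of measures on $\R^d\setminus\{0\}$ which are finite outside every neighbourhood of $0$. Convergence in $\mathbf M$ is tested on bounded continuous functions vanishing near $0$. We use the following known results.

\begin{itemize}
\item[(F1)] Locally bounded sequences of convex functions are relatively compact. Pointwise convergence to a finite limit, also in probability, is locally uniform. If $H_k\to H$, $h_k\to h$, $x_k\in\partial H_k(h_k)$ and $H$ is differentiable at $h$, then $x_k\to\nabla H(h)$. See Rockafellar (1970, Theorems 10.8, 10.9, 24.5) and Hjort and Pollard (1993).
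\item[(F2)] If the gradients of two convex functions map an absolutely continuous law $G$ to the same law, then they agree $G$-a.e.\ (McCann, 1995).
\item[(F3)] Let $u$ be convex on an open ball, and let the Lebesgue measure of $\partial u(E)$ lie between two fixed positive multiples of that of $E$, for all Borel subsets $E$. Then the set on which $u$ equals a supporting affine function is a single point or has no extreme point in the ball. If $u$ is strictly convex, it is $C^1$ (Caffarelli, 1990, 1991).
\item[(F4)] For partial sums $S_j$ of i.i.d.\ vectors and any norm, $P(\max_{j\le n}\|S_j\|>t)\le9P(\|S_n\|>t/30)$. See Montgomery-Smith (1993) and de la Pe\~na and Gin\'e (1999, Theorem 1.1.5).
\item[(F5)] Let $\mu$ be infinitely divisible with Gaussian covariance $V$ and L\'evy measure $\nu$. If $n\bar X_n/b_n\tod\mu$ along a subsequence, then $n\cL(X/b_n)\to\nu$ in $\mathbf M$, and $n\Gamma(Kb_n)/b_n^2\to V+\int_{|x|\le K}xx'd\nu$ whenever $\nu(|x|=K)=0$. If $\mu_k$ is infinitely divisible with L\'evy measure $\nu_k$, $t_k\to\infty$ and $\mu_k^{*t_k}\to\mu$, then $t_k\nu_k\to\nu$ and $t_k\mu_k\to\nu$ in $\mathbf M$. See Kallenberg (2002, Theorem 15.14 and Corollary 15.16).
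\end{itemize}

Put $\hat\Lambda_n(\theta)=n^{-1}\sum_{i\le n}B(\theta,Y_i)$. This function is convex and nonnegative, and vanishes at $0$. Since $\hat\theta_n$ minimizes $\hat\Lambda_n(\theta)-\ip{\bar X_n}\theta$,
\begin{equation}\label{eq:foc}
\bar X_n\in\partial\hat\Lambda_n(\hat\theta_n).
\end{equation}
For every deterministic sequence $\theta_n\to0$,
\begin{equation}\label{eq:lln}
\hat\Lambda_n(\theta_n)=\Lambda(\theta_n)+o_P\big(m(\|\theta_n\|)+\|\theta_n\|/\sqrt n\big).
\end{equation}
To see this, split $B(\theta_n,Y)$ into its minimum with $\|\theta_n\|K_2(Y)$ and the rest. The first part is $o(\|\theta_n\|)$ in $L^2$ by (A2) and dominated convergence, so Chebyshev's inequality applies. The rest, divided by $m(\|\theta_n\|)$, is at most $K_1(Y)$ and obeys the weak law for uniformly integrable arrays.

Since $X$ is nondegenerate, the Kolmogorov--Rogozin inequality (Petrov, 1995, Chapter 2) gives
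\begin{equation}\label{eq:anti}
\limsup_nP\big(\sqrt n\,\|\bar X_n\|_\infty\le\epsilon\big)\le C\epsilon,\qquad\epsilon>0 .
\end{equation}
In particular, a term $o_P(n^{-1/2})$ is also $o_P(\|\bar X_n\|_\infty)$.

The sufficiency parts of both theorems follow from the usual convexity argument.

\begin{lemma}\label{lem:direct}
If (\ref{eq:pair}) holds along a subsequence for a $(p,\alpha)$-pair, then $\hat\theta_n/a_n\tod G(H,Z)$ along that subsequence.
\end{lemma}
\begin{proof}
By (\ref{eq:anti}), $\sqrt n\,\ell(a_n)$ is bounded away from zero. By (\ref{eq:lln}) and (F1), the convex processes $\hat\Lambda_n(a_nh)/m(a_n)-\ip{\bar X_n}h/\ell(a_n)$ converge in law, locally uniformly, to $H(h)-\ip Zh$. The limit has an a.s.\ unique minimizer, so the minimizers converge in law.
\end{proof}

\begin{proof}[{\sl Proof of Proposition \ref{prop:id}}]
\emph{Step 1: the size of the mean score.} We claim that for every $r>0$ there is $\delta(r)>0$ such that
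\begin{align}
\limsup_nP\big(\|\bar X_n\|_\infty>3\ell(ra_n)\big)&\le P(\|\Theta\|\ge r/2),\label{eq:up}\\
\liminf_nP\big(\|\bar X_n\|_\infty>\ell(ra_n)/4\big)&\ge\delta(r).\label{eq:low}
\end{align}
Applying (\ref{eq:lln}) at the vertices gives
\[
\hat m_n:=\max_{\|\theta\|\le ra_n}\hat\Lambda_n(\theta)=m(ra_n)(1+o_P(1))+o_P(a_n/\sqrt n).
\]
If $\|\hat\theta_n\|\le ra_n/2$, then (\ref{eq:foc}), tested at $\hat\theta_n\pm ra_ne_j/2$, gives $ra_n\|\bar X_n\|_\infty/2\le\hat m_n$. With (\ref{eq:anti}) this proves (\ref{eq:up}).

Next choose $v_n\in\{\pm re_j\}$ with $\Lambda(a_nv_n)=m(ra_n)$. If $\|\hat\theta_n/a_n-2v_n\|<r$, then $a_nv_n$ is the midpoint of $\hat\theta_n$ and a point of norm at most $ra_n$. Hence
\[
3ra_n\|\bar X_n\|_\infty\ge\ip{\bar X_n}{\hat\theta_n}\ge\hat\Lambda_n(\hat\theta_n)\ge2\hat\Lambda_n(a_nv_n)-\hat m_n .
\]
The right side is $m(ra_n)(1+o_P(1))+o_P(a_n/\sqrt n)$. So (\ref{eq:low}) holds with $\delta(r)=\min_{v=\pm re_j}P(\|\Theta-2v\|<r)$.

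\emph{Step 2: passage to the limit.} Suppose that $r_k\to0$, $\Lambda_{r_k}\to H\in\cH$ and $a_{n_k}/r_k\to a\in(0,\infty)$. For each $r$ the ratio $\ell(ra_{n_k})/\ell(r_k)$ is bounded. Thus (\ref{eq:up}) and (\ref{eq:anti}) show that $\sqrt{n_k}\,\ell(r_k)$ is bounded away from zero. By (\ref{eq:lln}), $\hat\Lambda_{n_k}(r_k\,\cdot)/m(r_k)\to H$ in probability. By (\ref{eq:foc}), this function has the subgradient $\bar X_{n_k}/\ell(r_k)$ at $\hat\theta_{n_k}/r_k$. As $H$ is a.s.\ differentiable at $a\Theta$, (F1) gives
\[
\bar X_{n_k}/\ell(r_k)\tod\mu_H^a .
\]
The function $H$ is not affine, since $H\ge0$, $H(0)=0$ and $m_H(1)=1$. So $\mu_H^a$ is a nondegenerate infinitely divisible law, and therefore has unbounded support. Consequently
\begin{equation}\label{eq:notlip}
H\text{ is not Lipschitz, and }\ell_H(r)\to\infty\text{ as }r\to\infty .
\end{equation}
The map $c\mapsto\mu_H^c$ is injective. Indeed, $\mu_H^c=\mu_H^{c'}$ implies $H(ch)/c=H(c'h)/c'$ by (F2). Hence $\ell_H(cr)=\ell_H(c'r)$ for all $r$, and $c=c'$ by (\ref{eq:notlip}).

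Now let $n_k'/n_k\to s\in(0,\infty)$. Then $\bar X_{n_k'}/\ell(r_k)\tod A_s\mu_H^a$. If $a_{n_k'}/r_k\to0$ along a subsequence, (\ref{eq:up}) would give this limit a bounded support. If $a_{n_k'}/r_k\to\infty$, then (\ref{eq:low}) and (\ref{eq:notlip}) would contradict tightness. So every limit point $\varphi$ of $a_{n_k'}/r_k$ lies in $(0,\infty)$, and satisfies $\mu_H^\varphi=A_s\mu_H^a$ by the first part of this step. By injectivity, $a_{n_k'}/r_k$ converges to the unique solution $\varphi_s(a)$ of (\ref{eq:flow}). Clearly $\varphi_1(a)=a$.

\emph{Step 3: the doubling property.} Fix $r_0$ with $P(\|\Theta\|\ge r_0/2)<1/18$. Given $r$, choose $j$ with $(1-\delta(r))^j<1/2$, and divide $jn$ scores into $j$ blocks of length $n$. For large $n$, by (\ref{eq:low}), some block sum has norm greater than $n\ell(ra_n)/4$ with probability at least $1/2$. On this event some partial sum has norm greater than $n\ell(ra_n)/8$. By (F4),
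\[
P\big(\|\bar X_{jn}\|_\infty>\ell(ra_n)/(240j)\big)\ge1/18 .
\]
Comparison with (\ref{eq:up}) gives $\ell(ra_n)\le720j\,\ell(r_0a_{jn})$ for large $n$. Let $\mathcal N$ be the infinite set of those $n$ for which $a_i\le a_n$ for all $i\ge n$. Then
\begin{equation}\label{eq:doub}
\ell(ra_n)\le C(r)\,\ell(r_0a_n)\qquad\text{for large }n\in\mathcal N .
\end{equation}
So the functions $\Lambda_{r_0a_n}$, $n\in\mathcal N$, are relatively compact, and Step 2 with $s=1$ shows that $a_{n+1}/a_n\to1$ along $\mathcal N$. Let $n(r)$ be the last index with $a_n\ge r$. It belongs to $\mathcal N$, and so $a_{n(r)}/r\to1$ as $r\to0$. With $n=n(r/(2r_0))$ and $r$ small, (\ref{eq:doub}) yields
\[
\ell(2r)\le\ell(4r_0a_n)\le C\ell(r_0a_n)\le C\ell(r).
\]
This proves (i).

\emph{Step 4.} If $\Lambda_{r_k}\to H$, Step 2 applies with $n_k=n(ar_k)$ for any $a>0$. This gives (ii) and (\ref{eq:flow}). Since $n_k\in\mathcal N$, it also gives $\varphi_s(a)\le a$ for $s\ge1$. Taking $r_k=a_{n_k}$ in Step 2 gives (iv). By (i) and (iv), $a_{\lfloor sn\rfloor}/a_n$ is bounded away from $0$ and $\infty$, and hence so is $\varphi_s(a)/a$.

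Uniqueness in (\ref{eq:flow}) implies $\varphi_{st}=\varphi_s\circ\varphi_t$, so $\varphi_s(a)$ is nonincreasing in $s$. It is therefore locally bounded away from $0$ and $\infty$ in $(s,a)$. Continuity follows by passing to limits in (\ref{eq:flow}) and using uniqueness. Finally, $\varphi_s$ is a homeomorphism of $(0,\infty)$ with $\varphi_s(a)\asymp a$, and so is increasing.
\end{proof}

In the setting of Proposition \ref{prop:id}, put $\cK=\{\mu_H^1:H\in\cH\}$. By (F1) this is a compact set of nondegenerate laws. If $(Z_s)$ is the L\'evy process with $Z_1\sim\mu_H^1$, then (\ref{eq:flow}) shows that
\begin{equation}\label{eq:w}
\cL\big(Z_s/w(s)\big)\in\cK,\qquad w(s)=s\,\ell_H(\varphi_s(1)).
\end{equation}
The function $w$ is continuous, $w(1)=1$, and $w(s)\ge s$ for $s\le1$. Moreover $w(0+)=0$ because $Z_s\to0$ in probability as $s\to0$, and $w(\infty)=\infty$ because $Z_s$ is not tight along any sequence $s\to\infty$.

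\begin{lemma}\label{lem:light}
Assume the setting of Proposition \ref{prop:id}.\\
(a) If $\mu_H^1$ is normal, then it is centred, $H$ is homogeneous of some degree $p>1$, and $\varphi_s(1)^{p-1}=s^{-1/2}$.\\
(b) If $\Theta$ has moments of all orders, then all laws in $\cK$ are normal and $U$ is slowly varying.
\end{lemma}
\begin{proof}
(a) Let $b$ be the mean and put $H_0=H-\ip b\cdot$. Then $A_s\mu_H^1$ is the law of $b+s^{-1/2}\nabla H_0(\Theta)$. By (\ref{eq:flow}) and (F2),
\[
H_0(\varphi h)=\varphi\, s^{-1/2}H_0(h),\qquad\varphi=\varphi_s(1).
\]
As $H_0\ne0$, we have $\varphi<1$ for $s>1$. The numbers $a$ for which $H_0(a\,\cdot)$ is a positive multiple of $H_0$ thus form a group containing an interval. So $H_0$ is homogeneous of some degree $p$, and $\varphi^{p-1}=s^{-1/2}$ gives $p>1$. Then $0\le H(ah)/a\to\ip bh$ as $a\to0$, whence $b=0$.

(b) By Proposition \ref{prop:id}(i), $|\nabla H(h)|\le C(1+|h|)^C$ uniformly in $H\in\cH$. So the laws in $\cK$ have uniformly bounded fourth moments. By compactness, the traces of their covariance matrices are bounded below. Since $\operatorname{Cov}Z_s=s\operatorname{Cov}Z_1$, (\ref{eq:w}) gives $w(s)^2\le Cs$, and then $E|Z_s|^4\le Cs^2$. Hence $s^{-1}P(|Z_s|>\epsilon)\to0$ as $s\to0$, and the L\'evy measure vanishes by (F5).

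Put $\tilde b_n=n\ell(a_n)$. Then $\tilde b_n\to\infty$, and $\tilde b_{n+1}/\tilde b_n\to1$ by Proposition \ref{prop:id}(iv). Every subsequence of $n\bar X_n/\tilde b_n$ has a further subsequence with a nondegenerate normal limit. By (F5), $nP(|X|>\tilde b_n)\to0$ and $\liminf nU(\tilde b_n)/\tilde b_n^2>0$. Hence $x^2P(|X|>x)/U(x)\to0$, which is equivalent to slow variation of $U$ (Feller, 1971, Section VIII.9).
\end{proof}

\begin{proof}[{\sl Proof of Theorem \ref{thm:normal}}]
For positive semidefinite $V$, the equation $Q\Sigma Q=V$ has the unique positive semidefinite solution
\[
Q(V)=\Sigma^{-1/2}\big(\Sigma^{1/2}V\Sigma^{1/2}\big)^{1/2}\Sigma^{-1/2},
\]
which is continuous in $V$. Under (N1) we have $nE[|X|1_{\{|X|>\epsilon b_n\}}]/b_n\to0$ for all $\epsilon>0$ (Feller, 1971, Section XVII.5). Truncation and Lindeberg's theorem then give
\begin{equation}\label{eq:clt}
n\bar X_n/b_n\tod N(0,V_0)\quad\text{along any subsequence with}\quad n\Gamma(b_n)/b_n^2\to V_0 .
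\end{equation}
Every subsequence contains such a subsequence, and $\operatorname{tr}V_0=1$.

Suppose $\hat\theta_n/a_n\tod N(0,\Sigma)$. Lemma \ref{lem:light} gives (N1). Take a subsequence along which (\ref{eq:clt}) holds and $\Lambda_{a_n}\to H$. By Lemma \ref{lem:light}, $\mu_H^1=N(0,V)$ with $V\ne0$. Both $\nabla H$ and $h\mapsto Q(V)h$ map $N(0,\Sigma)$ to this law, so $H(h)=h'Q(V)h/2$ by (F2). Comparing (\ref{eq:clt}) with Proposition \ref{prop:id}(iv) gives $\Gamma(b_n)/(n\ell(a_n)^2)\to V$, that is, $a_n^2Q_n/m(a_n)\to Q(V)$. This proves (N2) along the subsequence, and hence along the whole sequence. Since $p=2$, Lemma \ref{lem:light}(a) and Proposition \ref{prop:id}(iv) give $a_{\lfloor sn\rfloor}/a_n\to s^{-1/2}$.

Conversely, assume (N1) and (N2). Along a subsequence as in (\ref{eq:clt}),
\[
n\Lambda(a_nh)/(a_nb_n)\to h'Q(V_0)h/2,
\]
so $n\ell(a_n)/b_n$ has a positive limit. Either condition in (\ref{eq:bal}) makes $V_0$ and $Q(V_0)$ nonsingular. Lemma \ref{lem:direct} gives a normal limit with covariance matrix $Q(V_0)^{-1}V_0Q(V_0)^{-1}=\Sigma$.
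\end{proof}

\begin{proof}[{\sl Proof of Theorem \ref{thm:main}}]
Let $\Theta\sim G$. In Steps 1--7 we show that $(H,\nabla H(\Theta))$ is a pair for every $H\in\cH$. In the heavy-tailed case we first find one homogeneous scaling limit of the tail of $G$, and then transfer its homogeneity to every $H$.

\emph{Step 1: fullness and the Gaussian case.} Suppose the projection of $\mu_H^1$ on some $u\ne0$ is degenerate. Then (F5), with $K$ large, shows that $u'\Gamma(x)u/U(x)\to0$ along a sequence $x\to\infty$. Also $H$ is affine in the direction $u$, and so $H(tu)=0$ for all $t$ because $H\ge0$. Both conditions in (\ref{eq:bal}) would fail. Hence all laws in $\cK$ are full.

We shall use twice the following consequence of the subgradient inequality:
\begin{equation}\label{eq:ray}
\text{if $H$ is affine on a ray, then $\partial H(\R^d)$ lies in a half-space.}
\end{equation}
Suppose that some law in $\cK$ has Gaussian covariance $V\ne0$. Its L\'evy process satisfies $Z_s/\sqrt s\tod N(0,V)$ as $s\to0$. By (\ref{eq:w}) and convergence of types, $\cK$ contains a normal law $\mu_H^1$. This $H$ is homogeneous of a degree $p>1$ by Lemma \ref{lem:light}(a), and positive off the origin by (\ref{eq:ray}). Thus $|\nabla H(h)|\ge c|h|^{p-1}$, and $\Theta$ has all moments. By Lemma \ref{lem:light} and (\ref{eq:ray}), every $H\in\cH$ now yields a pair with $\alpha=2$.

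In Steps 2--7 we may therefore assume that no law in $\cK$ has a Gaussian component. Their L\'evy measures are then nonzero.

\emph{Step 2: each $\mu\in\cK$ has a continuous positive density.} By fullness and compactness there are $K,c>0$ such that the L\'evy measure $\nu$ of every $\mu\in\cK$ satisfies
\[
\int_{1/K<|x|<K}\ip ux^2\,d\nu\ge c|u|^2,\qquad u\in\R^d.
\]
Hence $\Psi(u):=-\log|\hat\mu(u)|=\int(1-\cos\ip ux)\,d\nu$ is at least some $\delta>0$ for $|u|=1/K$, uniformly on $\cK$. Fix $\mu$. For $|u|\ge1/K$ choose $s\le1$ with $w(s)|u|=1/K$. Then (\ref{eq:w}) gives
\[
\Psi(u)\ge\delta/s\ge\delta/w(s)=\delta K|u| .
\]
So $\mu$ has a bounded continuous density. Also $\int_{|x|<\eta}|\ip ux|\,d\nu=\infty$ for all $u\ne0$ and $\eta>0$, since otherwise $\Psi(tu)=o(t)$.

Consider the vectors $\int xg(x)\,d\nu$, where $|g|\le1/2$ and $g$ has compact support in $\{0<|x|<\eta\}$. They form a convex set contained in no half-space, and so they exhaust $\R^d$. Given $y\in\R^d$, choose such a $g$ with $\int xg\,d\nu=y$, and change the jump intensity to $(1+g)\nu$ without changing the compensator. Only a finite part of the intensity is altered, so the new law is equivalent to $\mu$. Its characteristic function is
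\[
\hat\mu(u)\exp\int\big(e^{i\ip ux}-1\big)g(x)\,d\nu,
\]
which tends to $\hat\mu(u)e^{i\ip uy}$ as $\eta\to0$. Thus $y+\operatorname{supp}\mu\subset\operatorname{supp}\mu$, and the support is $\R^d$. By (\ref{eq:w}) the same holds for $\mu^{*1/2}$, whose density is therefore positive on a dense open set. The convolution of this density with itself is positive everywhere.

\emph{Step 3: each $\nabla H$ is a homeomorphism of $\R^d$ fixing $0$.} This is the usual application of Caffarelli's theory to transport maps; compare Cordero-Erausquin and Figalli (2019). Almost every $x$ is a subgradient of $H$ at no more than one point, so $\mu_H^1(\partial H(E))=G(E)$ for Borel sets $E$. Since $\partial H$ maps compact sets to compact sets, Step 2 and the regularity of the density of $G$ show that (F3) applies on every ball whose closure avoids $0$.

A set on which $H$ equals a supporting affine function contains no ray, by (\ref{eq:ray}) and Step 2. It is therefore compact. If it were not a single point, it would have an extreme point other than $0$, contrary to (F3). So $H$ is strictly convex, and $C^1$ off the origin.

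If $H$ were not differentiable at $0$, then $H_a$ would converge as $a\to0$ to a multiple of the directional derivative $H'(0;\cdot)$. This would be a Lipschitz element of $\cH$, contrary to (\ref{eq:notlip}). Hence $H$ is $C^1$ and $\nabla H(0)=0$. The range of $\nabla H$ is dense, so $H^*$ is finite everywhere. It is $C^1$ by strict convexity of $H$, and $\nabla H^*$ is the inverse of $\nabla H$.

If $H_k\to H$ in $\cH$, then these homeomorphisms and their inverses converge locally uniformly. It follows that
\begin{equation}\label{eq:map}
M_k\to M\ \text{ in }\mathbf M\quad\Longleftrightarrow\quad(\nabla H_k)_\#M_k\to(\nabla H)_\#M\ \text{ in }\mathbf M.
\end{equation}

\emph{Step 4: the equation for tail measures.} A \emph{tail measure} of $G$ is a nonzero limit $M=\lim t_kD_{1/R_k}G$ in $\mathbf M$, with $t_k,R_k\to\infty$. We need convergence of types in $\mathbf M$: if $M_k\to M\ne0$ and $D_{c_k}M_k\to M'\ne0$, then each limit point $c$ of $(c_k)$ lies in $(0,\infty)$ and $M'=D_cM$. Indeed, $c=0$ would force $M'=0$, and $c=\infty$ would force $M=0$.

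Let $M$ be a tail measure and $H\in\cH$, and let $\nu_H^a$ be the L\'evy measure of $\mu_H^a$. Pass to a subsequence with $H_{R_k}\to J\in\cH$, and put $w_k=\ell_H(R_k)\to\infty$. As $\nabla H(a\Theta)/w_k=\nabla H_{R_k}(a\Theta/R_k)$, (\ref{eq:map}) gives
\[
t_kD_{1/w_k}\mu_H^a\to N^a:=(\nabla J)_\#D_aM\ne0,\qquad a>0.
\]
We claim that also
\begin{equation}\label{eq:taillevy}
t_kD_{1/w_k}\nu_H^a\to N^a .
\end{equation}
By (\ref{eq:w}) for $H_a$, there are $v_k>0$ with $D_{1/v_k}(\mu_H^a)^{*t_k}\in\cK$. Along any subsequence on which these laws converge, (F5) shows that $t_kD_{1/v_k}\mu_H^a$ and $t_kD_{1/v_k}\nu_H^a$ have the same nonzero limit. Convergence of types gives (\ref{eq:taillevy}).

Equation (\ref{eq:flow}) implies $\nu_H^{\varphi_s(a)}=sD_{1/s}\nu_H^a$. Therefore
\begin{equation}\label{eq:tailflow}
N^{\varphi_s(a)}=sD_{1/s}N^a,\qquad s,a>0 .
\end{equation}

\emph{Step 5: a recurrent tail measure.} Fix $H\in\cH$, and for large $t$ choose $R(t)$ with $\ell_H(R(t))=w(t)$. Then $Z_1/w(t)$ has the law of $\nabla H_{R(t)}(\Theta/R(t))$. By (\ref{eq:w}), (F5) and (\ref{eq:map}), every sequence $t\to\infty$ has a subsequence along which $tD_{1/R(t)}G$ converges to a nonzero limit. These limits form a compact set $\cM$ of tail measures.

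Replacing $t$ by $st$ and using convergence of types, we see that $sM$ is a dilate of an element of $\cM$ for all $M\in\cM$ and $s>0$. Total masses are bounded below on the compact set $\cM$. Letting $s\to0$ shows that they are all infinite.

Each $sM$ thus has exactly one dilate $[sM]$ under which $(1-1/|h|)^+$ has integral one. This dilate depends continuously on $(s,M)$. The maps $M\mapsto[sM]$ define a continuous flow, with time $\log s$, on the compact set $[\cM]$. Fix a point $M$ of a minimal closed invariant subset. It is a tail measure. By Birkhoff's theorem (Gottschalk and Hedlund, 1955, Chapter 4) it is uniformly recurrent: for each neighbourhood of $M$ there is $L>1$ such that every interval $(s_0,Ls_0]$ contains an $s$ with $[sM]$ in that neighbourhood.

Put $\cC=\bigcup_{a>0}a\operatorname{supp}M\subset\R^d\setminus\{0\}$. Let $\Omega_+$ and $\Omega_-$ be open sets bounded away from $0$, with $\Omega_-\cap\cC\ne\emptyset$, and put $F_\pm(a)=(D_aM)(\Omega_\pm)$. We claim that for some $c>0$,
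\begin{equation}\label{eq:comp}
\sup_{0<a'\le a}F_-(a')\ge cF_+(a),\qquad a>0 .
\end{equation}
Write $[sM]=sD_{r(s)}M$, and choose $a_*$ and $\delta$ with $F_-(a_*)>\delta>0$. The condition $(D_{a_*}M')(\Omega_-)>\delta$ on $M'$ defines a neighbourhood of $M$. So every interval $(s_0,Ls_0]$ contains an $s$ with $F_-(a_*r(s))>\delta/s$. By compactness of $[\cM]$, there is $C$ such that $F_+(a)\le C/s$ for all $s>0$ and $a\le a_*r(s)$. If $F_+(a)>0$, take $s_0=C/F_+(a)$. The corresponding $s$ satisfies $a_*r(s)<a$ and $F_-(a_*r(s))>\delta F_+(a)/(LC)$. This proves (\ref{eq:comp}).

\emph{Step 6: this tail measure is homogeneous.} Let $J$ and $N^a$ be as in Step 4, for the recurrent $M$. For $\kappa\in(0,1)$ and $s>1$ define
\[
J^s(h)=\frac s\kappa J(\kappa h),\qquad\Delta_s=J-J^s,\qquad T_s=(\nabla J^s)^{-1}\circ\nabla J,\qquad\sigma_s(a)=\frac{\varphi_s(a)}\kappa .
\]
By (\ref{eq:tailflow}), $(\nabla J^s)_\#D_{\sigma_s(a)}M=D_sN^{\varphi_s(a)}=sN^a$. Equivalently,
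\begin{equation}\label{eq:T}
D_{\sigma_s(a)}M=s\,(T_s)_\#D_aM .
\end{equation}
With $x=\nabla J(h)=\nabla J^s(T_sh)$, convexity gives
\[
J(T_sh)-J(h)\ge\ip x{T_sh-h}\ge J^s(T_sh)-J^s(h).
\]
Thus $\Delta_s\circ T_s\ge\Delta_s$. This inequality is Aleksandrov's device, used by McCann (1995) to prove (F2).

Suppose that $J(\kappa h)/J(h)$ is not constant on $\cC$. This ratio lies in $(0,\kappa]$, so there are $h_+,h_-\in\cC$ and $1<s_1<s_2$ with
\[
\frac{J(\kappa h_+)}{J(h_+)}<\frac\kappa{s_2}<\frac\kappa{s_1}<\frac{J(\kappa h_-)}{J(h_-)} .
\]
For small $\eta>0$, the open sets $\Omega_+=\{\Delta_{s_2}>\eta\}$ and $\Omega_-=\{\Delta_{s_1}<-\eta\}$ contain $h_+$ and $h_-$ respectively, and are bounded away from $0$. From (\ref{eq:T}) and $\Delta_s\circ T_s\ge\Delta_s$ we get
\[
F_+(\sigma_{s_2}(a))\ge s_2F_+(a),\qquad F_-(\sigma_{s_1}(a))\le s_1F_-(a),\qquad a>0 .
\]
By Proposition \ref{prop:id}(iii), the maps $\sigma_{s_2}\le\sigma_{s_1}$ are increasing homeomorphisms of $(0,\infty)$. Choose $a_0$ with $F_+(a_0)>0$. Iterating $k$ times and using (\ref{eq:comp}),
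\[
c\,s_2^kF_+(a_0)\le cF_+\big(\sigma_{s_2}^k(a_0)\big)\le\sup_{a\le\sigma_{s_1}^k(a_0)}F_-(a)\le s_1^k\sup_{a\le a_0}F_-(a).
\]
The last supremum is finite, so this is impossible for large $k$.

Hence $J(\kappa h)/J(h)$ does not depend on $h\in\cC$. It is continuous and multiplicative in $\kappa$, so $J$ is homogeneous of some degree $q$ on $\cC$. As $\cC$ may have empty interior, homogeneity of the gradient needs a separate argument.

For $h\in\cC$ and $x=\nabla J(h)$, Euler's identity gives $\ip xh=qJ(h)$. So $J^*(x)=(q-1)J(h)$, and $q>1$ by strict convexity. Therefore $\ip x{\nabla J^*(x)}=q'J^*(x)$ with $q'=q/(q-1)$. The set $\nabla J(\cC)=\bigcup_a\operatorname{supp}N^a$ is a cone by (\ref{eq:tailflow}), and integration along its rays shows that $J^*$ is homogeneous of degree $q'$ there. Consequently
\[
J(ah)+J^*(a^{q-1}x)=\ip{a^{q-1}x}{ah},
\]
which means that $\nabla J(ah)=a^{q-1}\nabla J(h)$ on $\cC$.

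Now (\ref{eq:tailflow}) and injectivity of $\nabla J$ give $D_{\varphi_s(1)}M=sD_{s^{-1/(q-1)}}M$. So every $sM$ is a dilate of $M$. The dilation factor is unique, and it is strictly increasing and multiplicative in $s$. Hence, for some $\beta>0$,
\begin{equation}\label{eq:Mhom}
D_aM=a^\beta M,\qquad a>0 .
\end{equation}

\emph{Step 7: every $H\in\cH$ yields a pair.} Write $M=\lim t_kD_{1/R_k}G$. Let $H\in\cH$ be arbitrary, with its flow $\varphi$, its L\'evy process $(Z_s)$ and $\nu=\nu_H^1$. Fix $c>0$, and put
\[
u_k=\varphi_{1/t_k}(1),\qquad\gamma_k=\varphi_c(u_k)/u_k,\qquad v_k=\ell_H(u_kR_k)/t_k .
\]
By (\ref{eq:flow}), the following hold in law:
\[
Z_{1/t_k}=v_k\nabla H_{u_kR_k}(\Theta/R_k),\qquad Z_{c/t_k}=c\,v_k\nabla H_{u_kR_k}(\gamma_k\Theta/R_k).
\]
Pass to a subsequence with $H_{u_kR_k}\to\tilde J\in\cH$ and $\gamma_k\to\gamma\in(0,\infty)$. By (F5), $t_k\cL(Z_{1/t_k})\to\nu$ and $t_k\cL(Z_{c/t_k})\to c\nu$. By (\ref{eq:map}) and convergence of types we may assume $v_k\to v\in(0,\infty)$. Using (\ref{eq:Mhom}),
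\[
\nu=D_v(\nabla\tilde J)_\#M,\qquad c\nu=D_{cv}(\nabla\tilde J)_\#D_\gamma M=\gamma^\beta D_c\nu .
\]
So every dilate of $\nu$ is a multiple of $\nu$. Since $\nu$ is a nonzero L\'evy measure, $D_c\nu=c^\alpha\nu$ for some $\alpha\in(0,2)$.

The same argument for $H_a$ shows that $\nu_H^a$ is homogeneous of some index $\alpha(a)$. Apply Step 4 to this $H$. By (\ref{eq:taillevy}) and (\ref{eq:Mhom}),
\[
t_kw_k^{-\alpha(a)}\nu_H^a\to a^\beta N^1\ne0 .
\]
Since $w_k\to\infty$, we must have $\alpha(a)=\alpha$, and $\nu_H^a=a^\beta\nu=D_{a^{\beta/\alpha}}\nu$. There are no Gaussian components, so $\nabla H(a\Theta)$ has the law of $a^{\beta/\alpha}\nabla H(\Theta)+b(a)$ for a vector $b(a)$. By (F2) and continuity,
\[
\nabla H(ah)=a^{\beta/\alpha}\nabla H(h)+b(a),\qquad h\in\R^d.
\]
Setting $h=0$ gives $b(a)=0$. Thus $H$ is homogeneous of degree $p=1+\beta/\alpha$, and it is positive off the origin by strict convexity. By (\ref{eq:flow}), each $Z_s$ has the law of a multiple of $Z_1$. So $Z_1$ is strictly $\alpha$-stable, and
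\begin{equation}\label{eq:rate}
\varphi_s(1)^{p-1}=s^{1/\alpha-1}.
\end{equation}
Since $\varphi_s(1)\le1$ for $s>1$, we have $\alpha\ge1$.

\emph{Step 8: the indices.} In both the Gaussian and the non-Gaussian case, $\Theta$ minimizes $H(h)-\ip Zh$ for $Z=\nabla H(\Theta)$. Hence $G=G(H,Z)$. We have $|\nabla H(h)|\asymp|h|^{p-1}$, and $Z$ has a continuous positive density. So $P(|\Theta|\le r)\asymp r^{d(p-1)}$ as $r\to0$, and $G$ determines $p$. It also determines $\alpha$: either $\Theta$ has all moments and $\alpha=2$, or $P(|\Theta|>r)\asymp r^{-\alpha(p-1)}$ as $r\to\infty$. Part (i) now follows from Proposition \ref{prop:id}.

Since $m_H(a)=a^p$ for all $H\in\cH$, the function $m$ is regularly varying with index $p$. Equation (\ref{eq:rate}) holds also for $\alpha=2$ by Lemma \ref{lem:light}(a), and with Proposition \ref{prop:id}(iv) it gives the index of $(a_n)$. For $\alpha=2$, $U$ is slowly varying by Lemma \ref{lem:light}(b). For $\alpha<2$, part (i) and (F5) give
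\[
P(|X|>x\tilde b_n)/P(|X|>\tilde b_n)\to x^{-\alpha},\qquad\tilde b_n=n\ell(a_n).
\]
As $\tilde b_n\to\infty$ and $\tilde b_{n+1}/\tilde b_n\to1$, the tail of $|X|$ is regularly varying. This proves (ii).

\emph{Step 9: the converse.} Condition (i) is sufficient by Lemma \ref{lem:direct}. Given a pair $(H,Z)$, take $\rho(\theta,y)=H(\theta)-\ip y\theta$, with $Y$ centred and nondegenerate. This problem satisfies (A1)--(A3) and is balanced. If $\bar Y_n/c_n\tod Z$ with $c_n\to0$, then $\hat\theta_n/c_n^{1/(p-1)}\tod G(H,Z)$ by homogeneity. For $\alpha>1$ take $Y=Z$.

For $\alpha=1$, the L\'evy measure of $Z$ is $r^{-2}dr\,S(du)$ in polar coordinates, with $\int u\,S(du)=0$ (Sato, 1999, Theorem 14.7). Let $b$ be its drift for truncation at the unit sphere. Let $Y$ be the centred compound Poisson vector with L\'evy measure
\[
\nu_0=1_{\{r>e\}}\Big(\frac{S(du)}{(\log r)^2}+\frac{2|b|\,\delta_{-b/|b|}(du)}{(\log r)^3}\Big)\frac{dr}{r^2},
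\]
the second term being omitted if $b=0$. Then $E|Y|<\infty$, and $\int_{|x|>t}x\,d\nu_0=-b/(\log t)^2$ for $t>e$. With $c_n=(\log n)^{-2}$, the L\'evy--Khintchine exponent of $\bar Y_n/c_n$ therefore converges to that of $Z$.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Arcones, M.~A. (2000). M-estimators converging to a stable limit. \emph{J. Multivariate Anal.} 74, 193--221.
\item Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.} 44, 375--417.
\item Brunel, V.-E. (2025). Asymptotics of constrained M-estimation under convexity. arXiv:2511.04612.
\item Caffarelli, L.~A. (1990). A localization property of viscosity solutions to the Monge--Amp\`ere equation and their strict convexity. \emph{Ann. of Math.} 131, 129--134.
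\item Caffarelli, L.~A. (1991). Some regularity properties of solutions of Monge Amp\`ere equation. \emph{Comm. Pure Appl. Math.} 44, 965--969.
\item Cordero-Erausquin, D. and Figalli, A. (2019). Regularity of monotone transport maps between unbounded domains. \emph{Discrete Contin. Dyn. Syst.} 39, 7101--7112.
\item Davis, R.~A., Knight, K. and Liu, J. (1992). M-estimation for autoregressions with infinite variance. \emph{Stochastic Process. Appl.} 40, 145--180.
\item de la Pe\~na, V.~H. and Gin\'e, E. (1999). \emph{Decoupling}. Springer.
\item de Valk, C. and Segers, J. (2018). Tails of optimal transport plans for regularly varying probability measures. arXiv:1811.12061.
\item Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.
\item Ferger, D. (2025). Minimizers of U-processes and their domains of attraction. arXiv:2503.14467.
\item Gottschalk, W.~H. and Hedlund, G.~A. (1955). \emph{Topological Dynamics}. Amer. Math. Soc.
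\item Haberman, S.~J. (1989). Concavity and estimation. \emph{Ann. Statist.} 17, 1631--1661.
\item Hjort, N.~L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. arXiv:1107.3806.
\item Holzmann, H. and Klar, B. (2016). Expectile asymptotics. \emph{Electron. J. Statist.} 10, 2355--2371.
\item Huber, P.~J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35, 73--101.
\item Kallenberg, O. (2002). \emph{Foundations of Modern Probability}, 2nd ed. Springer.
\item Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. \emph{Ann. Statist.} 26, 755--770.
\item Koenker, R. and Bassett, G. (1978). Regression quantiles. \emph{Econometrica} 46, 33--50.
\item McCann, R.~J. (1995). Existence and uniqueness of monotone measure-preserving maps. \emph{Duke Math. J.} 80, 309--323.
\item Montgomery-Smith, S.~J. (1993). Comparison of sums of independent identically distributed random vectors. \emph{Probab. Math. Statist.} 14, 281--285.
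\item Newey, W.~K. and Powell, J.~L. (1987). Asymmetric least squares estimation and testing. \emph{Econometrica} 55, 819--847.
\item Niemiro, W. (1992). Asymptotics for M-estimators defined by convex minimization. \emph{Ann. Statist.} 20, 1514--1533.
\item Petrov, V.~V. (1995). \emph{Limit Theorems of Probability Theory}. Oxford University Press.
\item Rockafellar, R.~T. (1970). \emph{Convex Analysis}. Princeton University Press.
\item Sato, K. (1999). \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.
\item Smirnov, N.~V. (1952). Limit distributions for the terms of a variational series. \emph{Amer. Math. Soc. Transl.} No.~67.
\end{list}}
\end{document}
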